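\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{EIGENVALUE DISTRIBUTION OF WEIGHTED MULTIPARTITE RANDOM SPARSE GRAPHS: A SHORT PROOF OF VENGEROVSKY'S THEOREM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Divide $N$ vertices into a fixed number of components with given limiting proportions. Between components that are adjacent in a fixed graph $\Gamma$, draw each edge independently with probability $p/N$, where $p$ is fixed. Give the edges i.i.d.\ real weights whose $2m$-th moments are at most $(Cm)^{2m}$. Vengerovsky proved that the eigenvalue counting measure of the weighted adjacency matrix converges weakly in probability, that the limit is determined by its moments, and that these moments are given by an explicit recurrence. We give a short proof of all three assertions. The recurrence is the binomial expansion of an exact identity for one edge of the finite matrix, and Carleman's condition follows by comparing eigenvalues with row sums. No walks or trees have to be enumerated.
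\end{abstract}

\section{Introduction}

When a random symmetric matrix has a bounded mean number of nonzero entries per row, its limiting eigenvalue distribution depends on all the even moments of the entries. The study of this distribution began in physics, with the replica calculation of Rodgers and Bray \cite{RB}.

Bauer and Golinelli \cite{BG} found a recurrence for its moments in the case of the Erd\H{o}s--R\'enyi graph. They reduced the moments to closed walks on trees, recorded the number of departures from the root, and cut each tree at the first edge of the walk. This method was extended to weighted graphs by Khorunzhy, Shcherbina and Vengerovsky \cite{KSV}, and to bipartite and multipartite weighted graphs by Vengerovsky \cite{V14,V24}. Male \cite{M} obtained related Schwinger--Dyson equations for heavy Wigner matrices. Avena, Hazra and Malhotra \cite{AHM} expressed the moments for inhomogeneous graphs as sums over partitions.

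Another approach, due to Bordenave and Lelarge \cite{BL}, passes to the local limit of the graph and describes the Stieltjes transform by a distributional equation on a random tree. On trees, moment recurrences have also been treated by formal power series: see Bapst and Semerjian \cite[Appendix C]{BaSe} for the disordered Bethe lattice, and Hainzl and de Panafieu \cite{HP} for the walks of \cite{BG}. To reach the theorem of \cite{V24} in this way one needs, besides the calculation on the tree, a local limit theorem, a passage from local convergence to convergence of moments, and a bound on the growth of the moments.

In this paper we prove the theorem of \cite{V24}, under its original hypotheses, by working with the $N\times N$ matrix throughout. There are three steps. A rough count of connected graphs bounds the correlators and every error term (Lemma~\ref{l:count}). Averaging over a single matrix entry gives the recurrence, and the recurrence itself shows that the limiting moments exist (Lemma~\ref{l:edge}). This replaces the equivalence classes, the minimal and essential walks and both splitting bijections of \cite{V24}, and it needs no limiting tree. Finally, Jensen's inequality gives Carleman's condition (Lemma~\ref{l:rows}), in place of the enumeration of ordered clusters and skeletons. The only result quoted is the classical moment convergence theorem.

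Several ingredients are borrowed. The use of the first edge and of the number of returns to the root comes from \cite{BG,KSV}. The count in Lemma~\ref{l:count} is the usual one of the moment method, and it also underlies the correlator bound in \cite{V24}. The identities \eqref{schur} are the Schur complement formula for two vertices, and our expansion of them is a finite-$N$ counterpart of the tree calculations mentioned above. Lemma~\ref{l:rows} is an elementary spectral relative of the row sum inequality of London and Hoffman \cite{L,H}, and we claim no novelty for it. Vertex degrees were used to check Carleman's condition for another sparse ensemble in \cite[Section 11]{SSS}.

\section{Main results}

Fix $p>0$, positive numbers $\alpha_1,\dots,\alpha_\kappa$ with sum $1$, and a simple graph on $\{1,\dots,\kappa\}$ with adjacency matrix $\Gamma$. For each $N\ge p$, let $\{1,\dots,N\}$ be divided into nonrandom components $V_1,\dots,V_\kappa$, in such a way that $|V_j|/N\to\alpha_j$.

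Let $a$ be a real random variable with finite moments $X_k=\E a^k$ of all orders. For $x\le y$ take copies $a_{xy}$ of $a$ and Bernoulli variables $d_{xy}$ of mean $p/N$, all jointly independent, and extend both arrays by symmetry. The weighted adjacency matrix $A$ has entries
\[
A_{xy}=\Gamma_{ji}\,a_{xy}\,d_{xy},\qquad x\in V_j,\ y\in V_i .
\]
Its diagonal is zero because $\Gamma$ has no loops. Let $\sigma_N=N^{-1}\sum_{k=1}^N\delta_{\lambda_k}$ be the normalized counting measure of its eigenvalues.

\begin{theorem}[Vengerovsky \cite{V24}]\label{t:main}
Suppose that, for some $C>0$,
\begin{equation}\label{growth}
X_{2m}\le (Cm)^{2m},\qquad m\ge1 .
\end{equation}
Then $\sigma_N$ converges weakly in probability to a nonrandom probability measure $\sigma$, which is uniquely determined by its moments. The odd moments of $\sigma$ vanish, and its moment of order $2l$ is
\begin{equation}\label{moments}
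m_l=\sum_{j=1}^{\kappa}\sum_{r=0}^{l}S^{(j)}(l,r).
\end{equation}
Here $S^{(j)}(l,0)=\alpha_j\delta_{l,0}$ and, for $1\le r\le l$,
\begin{multline}\label{rec}
S^{(j)}(l,r)=p\sum_{i=1}^{\kappa}\Gamma_{ji}\sum_{f=1}^{r}\binom{r-1}{f-1}X_{2f}\\
\times\sum_{u=0}^{l-r}S^{(j)}(l-u-f,r-f)\sum_{v=0}^{u}\binom{f+v-1}{f-1}S^{(i)}(u,v).
\end{multline}
\end{theorem}

The first arguments on the right of \eqref{rec} are smaller than $l$, so these relations determine the numbers $S^{(j)}(l,r)$. In \cite{V24} the graph $\Gamma$ is assumed to be connected; we shall not use this.

Write
\[
\mathcal M_n=\int\lambda^n\,d\sigma_N=\frac1N\operatorname{Tr}A^n .
\]
As in \cite{V24}, Theorem~\ref{t:main} is deduced from three statements about these moments.

\begin{theorem}\label{t:mom}
For the ensemble above, with $m_l$ defined by \eqref{moments} and \eqref{rec}, the following hold.

(i) $\Cov(\mathcal M_n,\mathcal M_m)=O(1/N)$ for all fixed $n,m$.

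(ii) $\E\mathcal M_{2l}\to m_l$ and $\E\mathcal M_{2l+1}\to0$ for every $l\ge0$.

(iii) Under \eqref{growth}, $m_l\le e^{2p}(eC)^{2l}(2l)!$. In particular, $\sum_{l\ge1}m_l^{-1/(2l)}=\infty$.
\end{theorem}

\section{Proof of Theorem 1}

All series in $z$ are formal. The coefficient of $z^n$ in $F$ is denoted by $[z^n]F$. Expectations, limits and $O$-estimates of series are understood coefficient by coefficient. Implied constants may depend on the coefficient and on fixed exponents, but never on $N$ or on the vertices involved.

\subsection{Walks and correlators}

A \emph{walk} of length $n$ is a sequence $w=(w_0,\dots,w_n)$ in $\{1,\dots,N\}$ whose consecutive terms are distinct. Its \emph{weight} is $A(w)=A_{w_0w_1}\cdots A_{w_{n-1}w_n}$. The \emph{series} of a set of walks is the sum of $A(w)z^{\mathrm{length}(w)}$ over that set.

An \emph{excursion} from $x$ is a walk of positive length from $x$ to $x$ with no intermediate visit to $x$. Let $h_x$ be the series of these excursions; it is divisible by $z^2$. A closed walk from $x$ is a succession of excursions in exactly one way, so
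\begin{equation}\label{trace}
\mathcal M_n=\frac1N\sum_{x}\ \sum_{0\le r\le n/2}[z^n]\,h_x^r .
\end{equation}

A product of series of walks is a sum over lists of walks. The weight $A(\mathbf w)$ of a list $\mathbf w$ is the product of the weights of its members. Its \emph{skeleton} is the simple graph formed by the vertices and edges that they visit.

\begin{lemma}\label{l:count}
(a) Let $x\ne y$. Consider the lists of a fixed number of walks, of fixed total length, whose skeleton is connected and contains $x$ and $y$. The sum of $\E|A(\mathbf w)|$ over these lists is $O(1/N)$.

(b) For fixed $n,m,r,s$, the covariance of $[z^n]h_x^r$ and $[z^m]h_y^s$ is $O(1/N)$ if $x\ne y$, and $O(1)$ if $x=y$.
\end{lemma}

\noindent{\it Proof.} (a) The entries of $A$ on distinct edges are independent, and each of their absolute moments of positive order is $O(1/N)$. A connected skeleton with $k$ vertices has at least $k-1$ edges, so $\E|A(\mathbf w)|=O(N^{1-k})$. Since two of the vertices are prescribed, there are $O(N^{k-2})$ such lists. Sum over the boundedly many values of $k$.

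(b) Expand the covariance into terms $\Cov(A(w),A(w'))$, where $w$ and $w'$ are closed walks from $x$ and $y$. A term vanishes unless the two walks share an edge. If they do, their joint skeleton is connected, say with $k$ vertices. Then both $\E|A(w)A(w')|$ and $\E|A(w)|\,\E|A(w')|$ are $O(N^{1-k})$, as in (a). The number of such pairs is $O(N^{k-2})$ if $x\ne y$, and $O(N^{k-1})$ if $x=y$. \hfill$\blacksquare$

\medskip

Part (b) and \eqref{trace} give Theorem~\ref{t:mom}(i).

\subsection{Averaging over the first edge}

Write $h_x=\sum_{y\ne x}h_{xy}$, where $h_{xy}$ is the series of the excursions from $x$ whose first step leads to $y$.

\begin{lemma}\label{l:edge}
Let $x\in V_j$ and $y\in V_i$, where $\Gamma_{ji}=1$. For each $r\ge1$,
\begin{multline*}
\E\bigl[h_{xy}h_x^{r-1}\bigr]=\frac pN\sum_{f=1}^{r}\binom{r-1}{f-1}X_{2f}\,z^{2f}\,\E\bigl[h_x^{r-f}\bigr]\\
\times\sum_{v\ge0}\binom{f+v-1}{f-1}\E\bigl[h_y^{v}\bigr]+O(N^{-2}).
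\end{multline*}
\end{lemma}

\noindent{\it Proof.} Consider the walks of length at least $2$ with no intermediate visit to $x$ or $y$. Let $P$, $Q$ and $c$ be the series of those that go from $x$ to $x$, from $y$ to $y$, and from $x$ to $y$, respectively. None of these walks uses the edge $\{x,y\}$, so $(P,Q,c)$ is independent of $(a_{xy},d_{xy})$. Adding the direct step to $c$, put $b=zA_{xy}+c$. Then
\begin{equation}\label{schur}
h_x=P+\frac{b^2}{1-Q},\qquad h_y=Q+\frac{b^2}{1-P},\qquad h_{xy}=\frac{zA_{xy}\,b}{1-Q}.
\end{equation}
Indeed, the excursions from $x$ that avoid $y$ give $P$. Any other excursion from $x$ travels to its first visit to $y$ (factor $b$), makes some excursions from $y$ that avoid $x$ (factor $1/(1-Q)$), and returns from its last visit to $y$ (factor $b$, since $A$ is symmetric). The second identity is the same with $x$ and $y$ exchanged. In the third, the initial passage to $y$ is the direct step.

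Lemma~\ref{l:count}(a) shows that
\begin{equation}\label{small}
\E\,\Pi=O(1/N)\quad\text{for each monomial $\Pi$ in $P,Q,b,c$ that contains $b$ or $c$,}
\end{equation}
because every walk in the corresponding lists starts at $x$ or $y$, and one of them joins $x$ to $y$. The four series are divisible by $z$. Hence, in the expansions below, only a bounded number of monomials contribute to any given power of $z$.

By \eqref{schur}, $h_{xy}=0$ unless $d_{xy}=1$. Writing $a=a_{xy}$ and using independence, we get
\[
\E\bigl[h_{xy}h_x^{r-1}\bigr]=\frac pN\,\E\left[\frac{za\,(za+c)}{1-Q}\left(P+\frac{(za+c)^2}{1-Q}\right)^{r-1}\right].
\]
The expression in brackets is a polynomial in $a$. Average over $a$, and use \eqref{small} to discard the terms that contain $c$. By the binomial theorem, the result is
\[
\frac pN\sum_{f=1}^{r}\binom{r-1}{f-1}X_{2f}\,z^{2f}\;\E\bigl[P^{r-f}(1-Q)^{-f}\bigr]+O(N^{-2}).
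\]
It remains to substitute $(1-Q)^{-f}=\sum_{v\ge0}\binom{f+v-1}{f-1}Q^v$ and to note that
\[
\E\bigl[P^{r-f}Q^v\bigr]=\E\bigl[h_x^{r-f}h_y^v\bigr]+O(1/N)=\E\bigl[h_x^{r-f}\bigr]\,\E\bigl[h_y^v\bigr]+O(1/N).
\]
The first equality follows from \eqref{schur} and \eqref{small}, and the second from Lemma~\ref{l:count}(b). \hfill$\blacksquare$

\medskip

Now put
\[
F_{j,r}=\frac1N\sum_{x\in V_j}\E\bigl[h_x^r\bigr].
\]
Then $F_{j,0}=|V_j|/N\to\alpha_j$. For $r\ge1$, sum Lemma~\ref{l:edge} over $x\in V_j$ and over $y$, and divide by $N$. Since $h_{xy}=0$ for $y\in V_i$ with $\Gamma_{ji}=0$, this gives
\begin{multline}\label{series}
F_{j,r}=p\sum_{i=1}^{\kappa}\Gamma_{ji}\sum_{f=1}^{r}\binom{r-1}{f-1}X_{2f}\,z^{2f}\,F_{j,r-f}\\
\times\sum_{v\ge0}\binom{f+v-1}{f-1}F_{i,v}+O(1/N).
\end{multline}

Each $F_{i,v}$ is divisible by $z^{2v}$. Thus, up to $O(1/N)$, the coefficient $[z^n]F_{j,r}$ is a fixed finite linear combination of products
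\[
[z^{n_1}]F_{j,r-f}\cdot[z^{n_2}]F_{i,v},\qquad n_1+n_2=n-2f<n .
\]
By induction on $n$, simultaneously for all $j$ and $r$, every coefficient $[z^n]F_{j,r}$ has a finite limit as $N\to\infty$. The same induction shows that the limit is zero for odd $n$, since then $n_1$ or $n_2$ is odd.

For $n=2l$, only the terms with even $n_2=2u$ survive in the limit. Divisibility of $F_{i,v}$ by $z^{2v}$ restricts them to $v\le u$, and divisibility of $F_{j,r-f}$ by $z^{2(r-f)}$ restricts them to $u\le l-r$. So the limits of $[z^{2l}]F_{j,r}$ satisfy exactly \eqref{rec} and its initial conditions, and therefore equal $S^{(j)}(l,r)$. By \eqref{trace}, $\E\mathcal M_n=\sum_j\sum_{r\le n/2}[z^n]F_{j,r}$. This proves Theorem~\ref{t:mom}(ii).

\subsection{Carleman's condition and weak convergence}

\begin{lemma}\label{l:rows}
Let $A$ be any real symmetric $N\times N$ matrix, with eigenvalues $\lambda_k$ and absolute row sums $R_x=\sum_y|A_{xy}|$. For every $t>0$,
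\[
\sum_k e^{t|\lambda_k|}\le\sum_x e^{tR_x}.
\]
\end{lemma}

\noindent{\it Proof.} Let $(\psi_k)$ be a corresponding real orthonormal basis of eigenvectors. Then
\[
|\lambda_k|=\Bigl|\sum_{x,y}A_{xy}\psi_k(x)\psi_k(y)\Bigr|\le\sum_{x,y}|A_{xy}|\,\frac{\psi_k(x)^2+\psi_k(y)^2}{2}=\sum_xR_x\,\psi_k(x)^2 .
\]
Jensen's inequality gives $e^{t|\lambda_k|}\le\sum_xe^{tR_x}\psi_k(x)^2$. Sum over $k$ and use $\sum_k\psi_k(x)^2=1$. \hfill$\blacksquare$

\medskip

Take $t=1/(eC)$. By \eqref{growth} and the inequality $(2m)!\ge(2m/e)^{2m}$,
\[
\E e^{t|a|}\le2\,\E\cosh(ta)=2\sum_{m\ge0}\frac{t^{2m}X_{2m}}{(2m)!}\le2\sum_{m\ge0}4^{-m}<3 .
\]
Hence $\E e^{t|A_{xy}|}\le1+2p/N$. The entries of a row are independent, so $\E e^{tR_x}\le e^{2p}$. Lemma~\ref{l:rows} now yields
\[
\frac{t^{2l}}{(2l)!}\,\E\mathcal M_{2l}\le\E\int e^{t|\lambda|}\,d\sigma_N\le e^{2p}.
\]
Letting $N\to\infty$ gives the bound in Theorem~\ref{t:mom}(iii). It implies that $m_l^{1/(2l)}$ is at most a constant times $l$, so the series in (iii) diverges. Theorem~\ref{t:mom} is proved.

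\medskip

To finish, we use the moment convergence theorem with Carleman's criterion \cite[Appendix B]{BaiS}: \emph{if the $n$-th moments of probability measures $\mu_N$ on $\mathbb R$ tend to a finite limit $c_n$ for each $n$, and $\sum_{l\ge1}c_{2l}^{-1/(2l)}=\infty$, then exactly one probability measure has the moments $c_n$, and $\mu_N$ converges weakly to it.}

By (ii) and (iii), this theorem applies to the measures $\E\sigma_N$. It provides a measure $\sigma$ that has the moments stated in Theorem~\ref{t:main} and is determined by them. By (i), (ii) and Chebyshev's inequality, $\mathcal M_n\to\int\lambda^n\,d\sigma$ in probability for each $n$. Realize all the matrices on one probability space. By a diagonal argument, every subsequence has a further subsequence along which, almost surely, all the $\mathcal M_n$ converge to these limits. Along it, the same theorem gives $\sigma_N\to\sigma$ weakly, almost surely. Hence $\sigma_N\to\sigma$ weakly in probability, and Theorem~\ref{t:main} is proved. \hfill$\blacksquare$

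\end{document}
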